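\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\act}[1]{\mathit{#1}}
\newcommand{\CD}{\mathcal{D}}

\begin{document}

\title{Trading Soundness and Completeness for Space in Belief Tracking:\\
Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal belief tracking and beam tracking, due to Bonet and Geffner, store a table of $2^k$ bits for each beam of a planning problem of \emph{causal width} $k$. We ask how much of this space approximation can save. The tracker must approve or veto proposed actions. In a fraction $\alpha$ of the rounds it may approve an action that then visibly fails, and in a fraction $\beta$ it may veto an action that the exact belief shows to be applicable. For causally decomposable problems with at most $n$ Boolean variables, beams and actions, we prove that the optimal worst-case space is
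\[
\Theta\big(n\cdot\min\{2^k,\ n/(\alpha\beta)\}\big)
\]
bits, provided that $65\le k\le n/8$, that $\alpha$ and $\beta$ are below absolute constants, and that $\beta\ge 2^{-k/2}$. For smaller $\beta$ our bounds are within a factor $O(k^2)$. At such error rates, giving up completeness alone saves at most a constant factor, and giving up soundness alone at most a factor $O(k)$, while constant rates of \emph{both} errors remove the dependence on $k$. This last saving holds for all problems, decomposable or not, but uses exponential time. The lower bounds hold for randomized trackers with any representation and unlimited time.
\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment must infer from its past which actions it can safely apply. Storing all the states that remain possible takes space exponential in the number of variables. This exponent has been lowered twice: first to the \emph{width} of the problem \citep{pg09,bg12}, and then to its \emph{causal width} \citep{bg13,bg14}. The second step gives two algorithms that keep one table for each \emph{beam}, a small and causally closed set of variables. \emph{Causal belief tracking} (CBT) is exact on the \emph{causally decomposable} problems. \emph{Beam tracking} is much faster, and is sound but not complete. Both use $2^k$ bits per beam when the variables are Boolean and the causal width is $k$.

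Beam tracking shows that approximation can save time. In this work we determine how much \emph{space} it can save. We measure unsoundness by the rate $\alpha$ at which approved actions fail, assuming that failures are observed, and incompleteness by the rate $\beta$ at which actions known to be applicable are refused. Consider the causally decomposable problems with at most $n$ variables, beams and actions, and let $65\le k\le n/8$, $\alpha\le2^{-20}$ and $2^{-k/2}\le\beta\le2^{-9}$. We show that the number of bits needed per beam in the worst case is
\[
\Theta\big(\min\{2^k,\ n/(\alpha\beta)\}\big).
\]
The first term is the size of a table of CBT. The second is the length of a window of recent actions and observations. No representation beats the better of the two by more than a constant factor. Since the rates enter through their product, a sound tracker ($\alpha=0$) gains at most a constant factor from being incomplete at a small constant rate.

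The causal decomposition has since been extended to probabilities \citep{bg16}. Other exact methods keep beliefs compact for special dynamics \citep{ar03}, or let the representation grow with the execution \citep{sa07,bs14}. The work closest to ours, however, is in learning theory. \citet{sklv18} show that a hidden Markov model with $2^n$ states can be predicted with average $\ell_1$ error $\epsilon$ from the last $O(n/\epsilon^2)$ observations, and that this is optimal among predictors that use only such a window. Our environments are adversarial, and our lower bound covers every use of memory. Learning from feedback that arrives only upon approval is \emph{apple tasting} \citep{hll00}. \citet{cm24} solve it deterministically with exponential weights, and \citet{k25} studies over- and underconfidence for multi-valued hypotheses. The errors in those models come from missing information, while in ours they come from limited space alone. \citet{kes26} bound the loss of finite-memory controllers in stochastic POMDPs.

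Our upper bound adapts the windows of Sharan et al.\ and the weights of Chase and Mehalel. The main contribution is the matching lower bound. We know of no earlier lower bound that relates the space of approximate belief tracking to causal width.

We first recall the model and the causal decomposition, and define approximate tracking. We then present the algorithm and the lower bound, and finish with extensions to long-run error rates, to causal width 3, and to running time.

\section{Planning with Sensing}

We use the language of \citet{bg13}, restricted to Boolean variables. We write $\log$ for the logarithm in base 2, and $[t]$ for $\{0,\ldots,t-1\}$.

\subsection{Model and Syntax}

A problem has $n$ \emph{state variables}, a set of literals that describes the initial states, a set $A$ of actions, a goal, and a set of \emph{observable} variables. An action $a$ has a precondition $\Pre(a)$, which is a set of literals, and consistent conditional effects. A non-deterministic effect has a single variable in its head. For each observable $O$ and value $x$, a formula $W_a(O=x)$ holds in the states where $O=x$ may be observed after $a$, and some value is always allowed. Preconditions and goals may mention \emph{defined variables}, which are functions of the state.

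A \emph{belief} $b$ is a set of states, and $b_a^o$ is the set of successors of $b$ under $a$ that allow the observation $o$. A \emph{trajectory} for an action sequence is a sequence of states that starts in an initial state and follows the effects of these actions, with preconditions ignored.

\subsection{Causal Decomposition}

The \emph{immediate causes} of a state variable are the variables in the bodies of the effects on it. Those of an observable or defined variable are the variables in its formulas. The \emph{targets} are the observables and the variables in preconditions and goals, and $m$ denotes their number. The \emph{beam} of a target consists of the state variables reached from it by zero or more steps to an immediate cause.

The \emph{determined} variables form the largest set of initially known variables whose effects are deterministic and have bodies inside the set. Their values follow from the actions executed. The \emph{causal width} is the largest number of non-determined variables in a beam.

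\begin{definition}[\citealp{bg13}]
A state variable is a \emph{memory variable} if any two trajectories for the same action sequence that agree on it at one time agree on it at all times. A problem is \emph{causally decomposable} if any two beams share only memory variables or are contained in a common beam.
\end{definition}

Static and determined variables are memory variables.\footnote{We impose the condition on all action sequences because an unsound tracker may execute actions that are not known to be applicable.} We let $\CD(n,k)$ be the class of causally decomposable problems with at most $n$ state variables, at most $n$ targets, at most $n$ actions, and causal width at most $k$.

\section{Approximate Belief Tracking}

An on-line agent consults its belief to learn whether an action is applicable and whether the goal holds. We treat the goal as the precondition of a dummy action, so that the tracker acts as a shield \citep{cjjt23}. The \emph{environment}, which stands for both the planner and nature, picks a hidden initial state. In each \emph{round} it proposes an action $a$, and the tracker \emph{approves} or \emph{vetoes} it. Actions with an empty precondition are always approved. There are three cases, each with an update of the \emph{exact belief} $b$, which starts as the set of initial states:

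\begin{enumerate}[\ $\bullet$]
\item If $a$ is vetoed, nothing changes.
\item If $a$ is approved and $\Pre(a)$ holds in the hidden state, then $a$ is executed. The environment picks a successor and an allowed observation $o$, the tracker sees $o$, and $b$ becomes $(b\cap\Pre(a))_a^o$.
\item If $a$ is approved and $\Pre(a)$ is false, the state stays the same. The environment reports a false literal $p\in\Pre(a)$, and $b$ becomes $b\cap\neg p$.
\end{enumerate}

\begin{definition}
A \emph{failure} is an approval of an action whose precondition is false. A \emph{miss} is a veto of an action whose precondition holds throughout $b$. Let $F_T$ and $M_T$ count the failures and misses in the first $T$ rounds. An \emph{$(\alpha,\beta)$-tracker} satisfies $\E F_T\le\alpha T$ and $\E M_T\le\beta T$ for every $T$ and every environment. It uses \emph{space} $S$ if it carries one of at most $2^S$ memory states from each round to the next.
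\end{definition}

Both sides may randomize, with independent coins. An algorithm that approves exactly when it derives the precondition has $\alpha=0$ if it is sound, and $\beta=0$ if it is complete. In the space lower bounds, the tracker has free access to the problem, the round number and its whole random string, and it may compute without limit within a round.

Exact tracking of decomposable problems rests on the factorization behind the completeness of CBT \citep{bg13,bg14}. We include a proof, as our runs contain failures. State variables in no beam affect nothing and are dropped. Let $B_1,B_2,\ldots$ be the distinct maximal beams. A run imposes \emph{conditions} on the hidden trajectory: the formulas of the observed values, the precondition literals of executed actions, and the negations of reported literals. Each condition has its variables in some $B_i$. Let $b_i$ be the set of final valuations of the trajectories over $B_i$ that meet all conditions with variables in $B_i$.

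\begin{lemma}\label{lem:join}
In a causally decomposable problem of causal width $k$, the exact belief is the join of the tables $b_i$. Hence there is a $(0,0)$-tracker with space $m2^k+n$.
\end{lemma}

\begin{proof}
A trajectory that meets all conditions restricts to such a trajectory over each $B_i$. Conversely, take one such trajectory over each $B_i$, with final valuations that agree on the overlaps. Each extends to a trajectory over all variables, conditions aside, because beams are closed under causes. Distinct maximal beams share only memory variables, so the local trajectories agree on the overlaps at all times. Their union is a trajectory that meets all conditions. Finally, each $b_i$ can be updated on its own, and takes $2^k$ bits given the values of the determined variables.
\end{proof}

\section{Window Tracking}

The second way of tracking ignores the structure of the problem. For $0<\alpha,\beta\le1$, let
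\[
\eta=\alpha/2,\qquad \delta=\beta/3,\qquad \ell=\lceil n/(\eta\delta)\rceil .
\]
Time is cut into \emph{windows} of $\ell$ rounds. The tracker records the current window and forgets all earlier ones. Each state $s$ is then a hypothesis about the hidden state at the start of the window. Let $b_s$ be the result of applying the updates of the window to $\{s\}$. We say that $s$ is \emph{alive} if $b_s\ne\emptyset$, and that it \emph{vouches} for $a$ if it is alive and $\Pre(a)$ holds throughout $b_s$.

\begin{definition}
The \emph{weight} of $s$ is $0$ if $s$ is not alive. Otherwise it is $(1+\eta)^v$, where $v$ counts the rounds of the window in which $s$ vouched for a vetoed action. \emph{Window tracking} approves an action when the states that vouch for it hold at least a fraction $\delta$ of the total weight. In the first window it uses the exact belief instead, which the record determines.
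\end{definition}

A hypothesis that keeps being overruled thus gains weight until it is put to the test. This is the idea of \citet{cm24}, here with a relative threshold.

\begin{theorem}\label{thm:upper}
For every problem with $n$ state variables and $m$ targets, and all $0<\alpha,\beta\le1$, window tracking is a deterministic $(\alpha,\beta)$-tracker with space $O\big((m+\log|A|)\,n/(\alpha\beta)\big)$.
\end{theorem}

\begin{proof}
A round is recorded in $O(m+\log|A|)$ bits, which gives the space bound. The first window has no errors. Consider a later window, or an initial part of one, with $F$ failures and $M$ misses. Let $s^*$ be the hidden state at its start. Then $s^*$ stays alive, and $b_{s^*}\subseteq b$ because the updates are monotone. So $s^*$ vouches at every miss, and its final weight is at least $(1+\eta)^M$.

The total weight starts at $2^n$. A veto multiplies it by at most $1+\eta\delta$. A failure kills every vouching state, and so multiplies it by at most $1-\delta$. An executed action does not increase it. Hence $(1+\eta)^M\le2^n(1+\eta\delta)^\ell(1-\delta)^F$, and
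\[
M\ln(1+\eta)+\delta F\ \le\ n+\eta\delta\ell\ \le\ 2\eta\delta\ell .
\]
As $\ln(1+\eta)\ge2\eta/3$, we get $F\le\alpha\ell$ and $M\le\beta\ell$. The first $T$ rounds meet at most $T/\ell$ windows besides the first.
\end{proof}

The work space within a round is also small. Round $\alpha$ and $\beta$ down to reciprocals of integers. Whether $s$ is alive or vouches in a given round can be decided by a depth-first search over sequences of at most $\ell+1$ states. The weights can therefore be summed in space polynomial in $\ell$ and the size of the problem. The time is exponential.

\section{The Lower Bound}

We now show that tables and windows are essentially the only options. We read $x/0$ as $\infty$, and all hidden constants are absolute.

\begin{theorem}\label{thm:lower}
Let $65\le k\le n/8$, $0\le\alpha\le2^{-20}$ and $0\le\beta\le2^{-9}$.
\begin{enumerate}[(a)]
\item With $\lambda=\min\{k,\log(1/\beta)\}$, there is a problem in $\CD(n,k)$ of size polynomial in $n$ on which every $(\alpha,\beta)$-tracker needs space
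\[
\Omega\Big(\frac n\lambda\cdot\min\Big\{2^k,\ \frac{n}{\lambda\alpha\beta}\Big\}\Big).
\]
\item If $\beta\ge2^{-k/2}$, there is a problem in $\CD(n,k)$ of size polynomial in $n$ and $1/\beta$ on which every $(\alpha,\beta)$-tracker needs space
\[
\Omega\Big(n\cdot\min\Big\{2^k,\ \frac{n}{\alpha\beta}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

The proof has two phases. In the first, the sensors display many candidates for a hidden string $Y$, and only afterwards say which one was real. The exact belief then fixes $Y$, while a small memory holds little information about it. This is the familiar index problem of one-way communication \citep{knr99}.

In the second phase, the tracker faces a long series of actions, of which a fraction of order $\beta$ is made safe by $Y$. The difficulty is that the tracker can learn $Y$ again by trying them. We slow this down with non-determinism: an unsafe action fails with probability of order $\alpha$ only, so that a round reveals $O(\alpha\beta)$ bits on average. For the tight bound we also need a pattern of safe actions that cannot be predicted without $\Omega(n)$ bits about $Y$. We build this pattern first.

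\subsection{Samplers}

Let $h=(h_d)_{d\in[D]}$ be a list of functions $h_d:\{0,1\}^g\to[K]$. For $\phi:[D]\times[K]\to[0,1]$, let $\mu(\phi)$ be the mean of $\phi$, and let
\[
f(\phi,y)=\frac1D\sum_{d\in[D]}\phi(d,h_d(y)).
\]
The following is an exponential-moment form of the notion of an averaging sampler \citep{z97}.

\begin{definition}
The list $h$ has \emph{strength} $\Delta$ if for every $\phi$, with $y$ uniform in $\{0,1\}^g$,
\begin{equation}\label{eq:strength}
\E_y\, e^{\Delta f(\phi,y)}\ \le\ e^{\Delta(2\mu(\phi)+1/8)} .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:sampler}
Let $K=2^\kappa$.
\begin{enumerate}[(a)]
\item For $g=\kappa$ and $D=1$, the identity has strength $1$.
\item For $g=\max\{64,2\kappa\}$ and $D$ the power of two in $[256g,512g)$, some list has strength $g/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $e^x\le1+2x$ on $[0,1]$, the left side of \eqref{eq:strength} is at most $1+2\mu(\phi)\le e^{2\mu(\phi)}$.

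(b) Let $\Delta=g/4$. The function $\phi\mapsto\ln\E_y e^{\Delta f(\phi,y)}-2\Delta\mu(\phi)$ is convex, so it suffices to treat the $2^{DK}$ functions $\phi$ with values in $\{0,1\}$. Draw all values $h_d(y)$ independently and uniformly. Fix $\phi$, and call $y$ \emph{bad} if $f(\phi,y)>\mu(\phi)+1/16$. By Hoeffding's inequality, $y$ is bad with probability
\[
p\ \le\ e^{-D/128}\ \le\ 2^{-g}e^{-D/256},
\]
independently for different $y$. The probability that at least $256K$ strings are bad is thus at most $(2^gp)^{256K}\le e^{-DK}$. By a union bound, some $h$ has fewer than $256K$ bad strings for every $\phi$. For this $h$,
\[
\E_y\,e^{\Delta f(\phi,y)}\ \le\ e^{\Delta(\mu(\phi)+1/16)}+256K\,2^{-g}e^{\Delta}.
\]
As $K\le2^{g/2}$ and $e^{1/4}<2^{3/8}$, the last term is at most $2^{8-g/8}\le1$. The sum is then at most $2e^{\Delta(\mu(\phi)+1/16)}$, and $2\le e^{\Delta/16}$ because $\Delta\ge16$.
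\end{proof}

\subsection{The Problem}

We prove both parts of Theorem~\ref{thm:lower} together. We may assume $\alpha>0$ and $\beta\ge2^{-k}$. Indeed, raising $\alpha$ from $0$ to $2^{-k}$, or raising a smaller $\beta$ to $2^{-k}$, asks less of the tracker and leaves the claimed bound unchanged.

Let $K=2^\kappa$ be the largest power of two with $K\le1/(24\beta)$. Then $K\ge16$ and $\kappa\le\log(1/\beta)-4$. For each part of the theorem, take $h,g,D,\Delta$ from the same part of Lemma~\ref{lem:sampler}. In both cases,
\[
g\le k-1,\qquad D\le2^{11}\Delta,\qquad DK\le2^{2k}.
\]
Let $r=\lfloor n/(4g)\rfloor$ and $N=rg$, so that $k\le n/8\le N\le n/4$. It follows that
\begin{equation}\label{eq:rdelta}
r\Delta\ge n/(8\lambda)\ \text{ in part (a)},\qquad r\Delta\ge n/32\ \text{ in part (b)}.
\end{equation}

The state consists of a static \emph{index} $J$ of $k-1$ bits, a static string $Y$ of $N$ bits, \emph{luck} bits $L_1,\ldots,L_r$, and a counter $C$ of $2k$ bits. Initially $C=0$ and the rest is unknown. The bits $Y_1,\ldots,Y_N$ are split into \emph{groups} $Y^1,\ldots,Y^r$ of $g$ bits each. We read $C\bmod DK$ as a pair $(d,v)\in[D]\times[K]$, and introduce the defined variables
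\[
Z_j\ :=\ \big(h_d(Y^j)=v\big)\ \lor\ L_j\qquad(1\le j\le r).
\]
The observables are $O_1,\ldots,O_N$, the goal is $Z_1$, and the actions are as follows.

\begin{enumerate}[\ $\bullet$]
\item $\act{read}$ increments $C$ modulo $2^{2k}$. The formula $W_{\act{read}}(O_i=x)$ is $(J\ne C\bmod2^{k-1})\lor(Y_i=x)$. So the sensors show $Y$ when the counter matches the index, and anything otherwise.
\item $\act{show}$ has no effects. For $i\le k-1$, it makes $O_i$ equal to the $i$th bit of $J$.
\item $\act{tick}$ increments $C$ modulo $2^{2k}$ and sets each $L_j$ non-deterministically.
\item $\act{try}_j$, for $1\le j\le r$, has precondition $Z_j$ and no effects.
\end{enumerate}
The first three have no precondition. Wherever nothing is specified, the observables read $0$.

Apart from the determined counter, the beam of $O_i$ consists of $J$ and $Y_i$, and the beam of $Z_j$ consists of $Y^j$ and $L_j$. Each has at most $k$ variables. A luck bit lies in one beam only, so all shared variables are static or determined. There are fewer than $N+r+3k\le n$ state variables, $N+r\le n/2$ targets, and $r+3\le n$ actions. The problem is therefore in $\CD(n,k)$. Its size is polynomial in $n$, except for the table of $h$ in part (b), whose size is polynomial in $1/\beta$.

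\subsection{The Environment}

Let
\[
q=48\alpha,\qquad \rho=\Big\lfloor\frac{\Delta}{8qD}\Big\rfloor,\qquad Q=r\rho DK,\qquad R=\min\{2^{k-2},\,Q-2\}.
\]
Since $q\le2^{-14}$, we have $\rho\ge1$, and hence $\rho\ge\Delta/(16qD)$. Together with $K>1/(48\beta)$ and $Q\ge16$, this gives
\begin{equation}\label{eq:R}
R=\Omega\big(\min\{2^k,\ r\Delta/(\alpha\beta)\}\big).
\end{equation}

In an \emph{episode}, the environment draws $U_1,\ldots,U_R\in\{0,1\}^N$ and $J\in\{1,\ldots,R\}$ independently and uniformly, and sets $Y=U_J$. It then proceeds in three steps.

\begin{enumerate}[1.]
\item It proposes $\act{read}$ $R$ times, and displays $U_c$ the $c$th time.
\item It proposes $\act{show}$.
\item For $j=1,\ldots,r$ in turn, it proposes the pair $\act{tick},\act{try}_j$ a total of $\rho DK$ times. At each $\act{tick}$, each luck bit is made false with probability $q$, independently of everything else.
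\end{enumerate}

The observations in step 1 are allowed because $U_J=Y$. Call each of the $Q$ proposals of some $\act{try}_j$ a \emph{test}, and call it \emph{safe} if $h_d(Y^j)=v$. Each pair $(d,v)$ occurs exactly $\rho$ times in the tests of a group, so exactly $Q/K$ tests are safe. After step 2, the exact belief fixes $J$ and hence $Y$. Vetoing a safe test is therefore a miss. An approved unsafe test fails with probability $q$, as its luck bit is fresh and unobserved.

\subsection{Analysis}

\begin{lemma}\label{lem:episode}
If a tracker with space $S$ makes $F$ failures and $M$ misses in an episode, then
\begin{equation}\label{eq:episode}
\frac{S}{R\,r\Delta}\ \ge\ \frac12-\frac{K\,\E M}{Q}-\frac{2\,\E F}{qQ}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be the random string of the tracker, $\sigma$ its memory after step 1, and $\tau$ the sequence of verdicts and outcomes of the tests. Information is measured in nats.

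\emph{What the tracker remembers.} The pair $(\omega,J)$ is independent of $Y$. The memory $\sigma$ is a function of $\omega$ and $U_1,\ldots,U_R$, and $J$ is independent of all of these. Since the $U_c$ are independent,
\begin{equation}\label{eq:index}
I(Y;\omega,J,\sigma)=\frac1R\sum_{c=1}^RI(U_c;\sigma\mid\omega)\ \le\ \frac1R\,I(U_1,\ldots,U_R;\sigma\mid\omega)\ \le\ \frac SR .
\end{equation}

\emph{What it learns.} Let $P$ be the law of $(\omega,J,\sigma,Y,\tau)$. We define a second law $P_0$. Under $P_0$, the triple $(\omega,J,\sigma)$ is distributed as before. The tracker is run through steps 2 and 3, but \emph{every} approved test fails independently with probability $q$. Its behavior on impossible inputs is fixed arbitrarily. The string $Y$ is uniform and independent of all the rest.

Under both laws, each verdict is the same function of $\omega,J,\sigma$ and the earlier part of $\tau$. Given these and $Y$, the law of the outcome differs only at an approved safe test. There success has probability $1$ under $P$ and $1-q$ under $P_0$, which contributes $\ln\frac1{1-q}\le2q$ to the divergence. There are $Q/K=r\rho D$ safe tests. By the chain rule, \eqref{eq:index}, and the choice of $\rho$,
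\begin{equation}\label{eq:kl}
\KL(P\,\|\,P_0)\ \le\ I(Y;\omega,J,\sigma)+2q\,r\rho D\ \le\ \frac SR+\frac{r\Delta}4 .
\end{equation}

\emph{What it needs to know.} Let $\phi_j(d,v)$ be the approved fraction of the $\rho$ tests of group $j$ with pair $(d,v)$. Put
\[
\bar f=\frac1r\sum_jf(\phi_j,Y^j),\qquad \bar\mu=\frac1r\sum_j\mu(\phi_j),\qquad G=r\Delta\Big(\bar f-2\bar\mu-\frac18\Big).
\]
So $\bar f$ is the approved fraction of the safe tests, and $\bar\mu$ is the approved fraction of all tests. Under $P_0$ and given $\tau$, the $\phi_j$ are fixed while the $Y^j$ are independent and uniform. Multiplying \eqref{eq:strength} over the groups gives $\E_{P_0}e^G\le1$. The Donsker--Varadhan inequality states that $\E_PG\le\KL(P\|P_0)+\ln\E_{P_0}e^G$. With \eqref{eq:kl}, it yields
\begin{equation}\label{eq:dv}
\E\bar f\ \le\ 2\,\E\bar\mu+\frac38+\frac S{R\,r\Delta},
\end{equation}
where expectations are again under $P$.

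\emph{Counting errors.} Every vetoed safe test is a miss, so $\E\bar f\ge1-K\,\E M/Q$. The number of approved unsafe tests is $Q(\bar\mu-\bar f/K)$, so
\[
\E F=qQ\,\E[\bar\mu-\bar f/K]\ \ge\ qQ\,(\E\bar\mu-1/16).
\]
Substituting both bounds into \eqref{eq:dv} gives \eqref{eq:episode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An episode has $R+1+2Q<3Q$ rounds, so an $(\alpha,\beta)$-tracker has $\E M\le3\beta Q$ and $\E F\le3\alpha Q$. Now $3\beta K\le1/8$ and $6\alpha/q=1/8$, and thus \eqref{eq:episode} gives $S\ge R\,r\Delta/4$. Both parts follow from \eqref{eq:rdelta} and \eqref{eq:R}.
\end{proof}

Lemma~\ref{lem:join} and Theorems~\ref{thm:upper} and \ref{thm:lower} combine into the main result.

\begin{corollary}\label{cor:main}
Let $65\le k\le n/8$, $0\le\alpha\le2^{-20}$ and $2^{-k/2}\le\beta\le2^{-9}$. The least space that suffices for $(\alpha,\beta)$-tracking of every problem in $\CD(n,k)$ is
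\[
\Theta\big(n\cdot\min\{2^k,\ n/(\alpha\beta)\}\big).
\]
For $0\le\beta<2^{-k/2}$, this expression is correct up to a factor $O(k^2)$.
\end{corollary}

In particular, a sound tracker with miss rate $2^{-9}$ needs $\Omega(n2^k)$ bits on a problem of polynomial size. Up to a constant, this is all the space that CBT and beam tracking use. By part (a), a complete tracker with failure rate $2^{-20}$ needs $\Omega(n2^k/k)$ bits. A tracker that is allowed both rates needs only $O(n^2)$.

\section{Extensions}

\subsection{Long-Run Rates and Causal Width 3}

Our definition bounds the error rates at every horizon. One might hope to save space by asking only that $\limsup\E F_T/T\le\alpha$ and $\limsup\E M_T/T\le\beta$ for every environment. We call this a \emph{long-run} $(\alpha,\beta)$-tracker. The lower bounds survive with $k$ halved. Without decomposability, a bound of the same form holds even at causal width 3.

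\begin{theorem}\label{thm:long}
Let $0\le\alpha\le2^{-20}$ and $0\le\beta\le2^{-9}$.
\begin{enumerate}[(a)]
\item Let $130\le k\le n/16$. Theorem~\ref{thm:lower} holds for long-run trackers and problems in $\CD(n,k)$, with $\lfloor k/2\rfloor$ in place of $k$ in the bounds and in the condition on $\beta$.
\item There is a constant $c>0$ such that, for all large $n$, some problem of causal width $3$ and polynomial size, with at most $n$ state variables, targets and actions, forces every long-run $(\alpha,\beta)$-tracker to use space
\[
\Omega\Big(\frac n\lambda\cdot\min\Big\{2^{cn},\ \frac n{\lambda\alpha\beta}\Big\}\Big),\qquad\lambda=\min\{n,\log(1/\beta)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Add an action $\act{reset}$ with no precondition, which sets $C$ to $0$ and each bit of $J$ and $Y$ non-deterministically. The environment plays independent episodes forever, each opened by $\act{reset}$. An episode still has at most $3Q$ rounds. Lemma~\ref{lem:episode} applies to each one, with the earlier history included in $\omega$. Averaging \eqref{eq:episode} over the episodes shows that $S\ge R\,r\Delta/4$ for long-run trackers. However, $J$ and $Y$ are no longer memory variables. It remains to give the problem the required structure.

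(a) Start from the construction for $n'=\lfloor n/4\rfloor$ and $k'=\lfloor k/2\rfloor$. Pack the groups, each with its luck bit, into \emph{blocks} of $\lfloor k'/(g+1)\rfloor$ groups, the last possibly smaller. All blocks but the last have at least $k'/2$ variables, so there are at most $n'/k'+1$ blocks. Give each block its own copy of $J$, to be used by the sensors of its bits. Let $\act{show}$ reveal all the copies, through one new observable per bit instead of the $O_i$. For each block, add an uninformative observable whose formulas mention the counter and all variables of the block.

Two beams of the same block now lie in a common beam, and beams of different blocks share only the counter. A block has at most $2k'\le k$ variables, and there are at most $4n'\le n$ state variables, targets and actions. So the problem is in $\CD(n,k)$. The environment gives all copies of $J$ the same value. The tracker then receives the same information as before, and the exact belief still fixes $Y$ after $\act{show}$. Lemma~\ref{lem:episode} is thus unchanged.

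(b) Start from the construction of Theorem~\ref{thm:lower}(a) for $n'$ and $k=\lfloor n'/8\rfloor$. The comparison of $J$ with the counter and the variables $Z_j$ are computed by a circuit with $O(n')$ binary gates. Make each gate a state variable, set non-deterministically by every action other than the $\act{try}_j$. Give each gate an observable that may always read $0$, and may read $1$ only if the gate agrees with its inputs. In the sensors, preconditions and goal, replace the formulas computed by the circuit with the output gates.

No state variable outside the counter has a cause. A gate observable mentions at most three variables, and $O_i$ mentions one gate, $Y_i$, and at most one bit of $J$. So the causal width is $3$, and the size constraints hold for some $n'=\Theta(n)$. The environment sets all gates correctly and always displays $1$ on their observables. The tracker learns nothing from this, while the exact belief keeps only trajectories with correct gates. Lemma~\ref{lem:episode} is again unchanged.
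\end{proof}

At causal width 3 and these rates, a tracker that is sound or complete can thus require $2^{\Omega(n)}$ bits, while one that errs both ways at constant rates needs $O(n^2)$.

\subsection{Time}

For space, the two kinds of error play nearly symmetric roles. For time they do not. Beam tracking reaches time exponential in the causal width by giving up completeness. On decomposable problems, one can instead keep completeness and pay a number of failures that does not grow with the length of the run.

Let $\partial B_i$ be the set of variables that $B_i$ shares with other maximal beams, and let $\partial b_i$ be the projection of $b_i$ on it. Assign each precondition literal $p$ to a maximal beam $B_i$ that contains its beam. A valuation $u\in\partial b_i$ \emph{supports} $p$ if all rows of $b_i$ that extend $u$ satisfy $p$.

\begin{definition}
\emph{Optimistic tracking} updates the tables $b_i$ separately, and approves an action when each literal of its precondition has a support.
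\end{definition}

\begin{theorem}\label{thm:optimistic}
On a causally decomposable problem with $m$ targets and causal width $k$, optimistic tracking has no misses and at most $m2^k$ failures in any run. Its space and its time per round are $2^{O(k)}$ times a polynomial in the size of the problem.
\end{theorem}

\begin{proof}
The resource bounds are immediate. Suppose that $p$ holds throughout $b$. Let $s$ be the hidden state and $u$ its restriction to $\partial B_i$. By Lemma~\ref{lem:join}, overwriting $s$ with any row of $b_i$ that extends $u$ gives a state in $b$. So $u$ supports $p$, and there are no misses.

The variables in $\partial B_i$ are memory variables, so trajectories that agree on them before an action agree on them after it. Hence $|\partial b_i|$ never increases. A failure that reports $p$ deletes from $b_i$ all rows that satisfy $p$, and so removes the support of $p$ from $\partial b_i$. Initially, $\sum_i|\partial b_i|\le m2^k$.
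\end{proof}

Under standard assumptions, neither the failures nor decomposability can be dropped. Call a tracker \emph{efficient} if it is a single deterministic algorithm whose space and time per round are polynomial in the size of the problem. Part (a) below is a variant of the hardness of exact tracking \citep{bg13}.

\begin{theorem}
Consider the problems of causal width at most $4$.
\begin{enumerate}[(a)]
\item If an efficient tracker has no failures and polynomially many misses in all runs of the causally decomposable ones, then $\mathrm{P}=\mathrm{NP}$.
\item If an efficient tracker has long-run rates with $\alpha+\beta<1/2$ on all of them, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take unknown variables $X_1,\ldots,X_t,Z$, an action $\act{look}$ with no precondition, and an action $\act{try}$ with precondition $Z$. For each 3-clause $\gamma$ over the $X_i$, add an observable that may always read $0$, and may read $1$ only if $Z\lor\gamma$ holds. After $\act{look}$, the environment can display the clauses of any 3-CNF formula $\psi$. If $\psi$ is unsatisfiable, then $Z$ is known to be true. Otherwise $Z$ may be false.

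(a) Let all variables be static. Display $\psi$ and propose $\act{try}$ repeatedly. The tracker never approves if $\psi$ is satisfiable, and it approves within polynomially many rounds if not. This decides satisfiability.

(b) Let $\act{look}$ set all variables non-deterministically, and alternate the two actions. Call a memory state \emph{good} if, starting from it, the tracker approves the next $\act{try}$ exactly when the displayed formula is unsatisfiable. From any other memory state, the environment can force a miss or a failure within two rounds. As $\alpha+\beta<1/2$, a good state must exist. It is a polynomial advice string for deciding satisfiability on $t$ variables.
\end{proof}

\section{Summary}

We have determined, within the ranges of Corollary~\ref{cor:main}, how far approximation can improve the space bound of causal belief tracking. The worst-case cost per beam is the smaller of a table of $2^k$ bits and a window of $n/(\alpha\beta)$ rounds. The exponential term can be avoided only by relaxing soundness and completeness together, and then it can be avoided for every problem.

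The positive results assume that failures are observed and do not end the run. They therefore do not apply to fatal errors, such as opening a mine in Minesweeper. They also concern preconditions and goals, and not the enumeration of possible observations that off-line planners need. We have not optimized the constants. Two gaps remain: the factor $O(k^2)$ when $\beta<2^{-k/2}$, and the difference between $2^{k/2}$ and $2^k$ for long-run rates on decomposable problems.

\end{document}
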